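# Laws with a given multivariate hazard rate, and minimax rates of bandwidth selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hazard rate of a vector of lifetimes, its density divided by its survival function, need not determine its law. For every locally integrable bivariate hazard rate, we show that the laws having this rate are exactly the mixtures of a totally ordered family with one real parameter, and that the mixing law is unique. Puri and Rubin (1974) obtained such a representation for constant rates. In dimension three or more there is no comparable structure: every metrizable Choquet simplex is, up to affine homeomorphism, the set of laws of some smooth hazard rate.

We also find the minimax relative rates of bandwidth selection for kernel estimators of multivariate hazard rates under independent right censoring. They hold on non-degenerate Hölder classes of known order $2+\nu$, without smoothness of the censoring law. With $r$ failure times, the exponent is $r/(8+2r)$ for the Integrated Squared Error (ISE). For its mean (MISE), it is the larger of this number and $\min\{1/2,\,4\nu/(4\nu+8+r)\}$. This confirms the ISE and root-$n$ rates conjectured by Fermanian (2001). His exponent $\nu/(4+r)$ fails on these classes, even for $r=1$.

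*Keywords:* Multivariate hazard rates; Mixtures; Choquet simplex; Bandwidth selection; Minimax rates; Right censoring

*AMS Subject Classifications:* Primary 62H05, 62G07; Secondary 62G20, 62N02, 60J50

## 1. INTRODUCTION

Let $T=(T_1,\dots,T_d)$ be a vector of lifetimes with density $f$ and survival function $F(x)=P(T>x)$. Inequalities between vectors are coordinatewise. Fix $1\le r\le d$ and write $x=(s,t)\in\mathbb R^r\times\mathbb R^{d-r}$. The hazard rate of the first $r$ lifetimes is

$$\lambda(s,t)=\frac1{F(s,t)}\int_{u>t}f(s,u)\,du .$$

When $r=d$ it is the ratio $f/F$ introduced by Basu (1971).

Fermanian (2001) studied how accurately the bandwidth of a kernel estimator of $\lambda$ can be selected from censored data. He worked in dimension one, where $F(x)=\exp(-\int_0^x\lambda)$. His Section 4 names the obstacle in higher dimensions. The error criteria depend on the law of $T$, and no description of the laws with a given $\lambda$ was available. The multivariate rates were left as conjectures. We treat both problems.

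For the first, Puri and Rubin (1974) showed that the laws with $f/F$ constant are mixtures of products of exponential laws. Navarro (2008), and Sen and Stute (2014) for the Clayton family, studied whether a bivariate rate identifies the law. The usual representations of a bivariate survival function need both margins as additional data (Dabrowska, 1988; Gill, 1994).

Section 2 shows that a Puri–Rubin representation holds for every locally integrable bivariate rate. All that the rate leaves undetermined is the law of one latent real variable, which lengthens one lifetime and shortens the other. Section 3 classifies the possible sets of laws when the rate is integrable on slabs. From dimension three on, every metrizable Choquet simplex occurs.

These proofs borrow several ideas. Extreme solutions are obtained as limits of ratios of kernels, as in Martin boundary theory (Doob, 1959). The planar comparison is of the type found by Karlin and McGregor (1959). The closest use of it that we know is the ordering of Gibbs measures of lattice polymers (Janjigian and Rassoul-Agha, 2020). Simplices are realized as inverse limits, as in the theory of invariant measures (Downarowicz, 1991).

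For the second problem, the lower bounds for univariate densities are due to Hall and Marron (1987, 1991), and the sharp constants to Hall and Johnstone (1992) and Fan and Marron (1992). Wu and Tsai (2004) gave root-$n$ selectors for multivariate densities. For univariate hazard rates, Patil (1993) showed that cross-validation has rate $n^{-1/10}$, and Fermanian (1999) reached $n^{-1/2}$ for the MISE under strong smoothness.

Section 4 gives matching upper and lower rates for all $d$, $r$ and $\nu>0$, on Hölder classes whose bias and variance constants stay away from zero. We do not obtain sharp constants, and our MISE selector uses $\nu$. This part perturbs $F$ instead of $\lambda$, so it does not rely on Sections 2 and 3. All proofs are in Section 5.

## 2. LAWS WITH A GIVEN BIVARIATE HAZARD RATE

### 2.1. Introduction and Summary

In Sections 2 and 3, $r=d$, and $\lambda\ge0$ is any function integrable on bounded subsets of $\mathbb R_+^d=[0,\infty)^d$. We identify a law with its survival function and use the weak topology. Let $\mathcal S(\lambda)$ be the set of laws with density $\lambda F$. Equivalently, it is the set of nonnegative solutions of

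$$F(x)=\int_{y>x}\lambda(y)F(y)\,dy,\qquad F(0)=1. \tag{2.1}$$

For $x\le z$, consider the Peano series

$$R(x,z)=1+\sum_{k\ge1}\int_{x<y_1<\dots<y_k<z}\lambda(y_1)\cdots\lambda(y_k)\,dy\ \le\ \exp\int_{[x,z]}\lambda .$$

For $z>0$, the function $F^z(x)=1\{x<z\}R(x,z)/R(0,z)$ is a survival function. Its law consists of the density $\lambda F^z$ and an atom of mass $1/R(0,z)$ at $z$.

When $d=2$, write $F\preceq\tilde F$ if

$$F(y)\tilde F(x)\le F(x)\tilde F(y)\qquad\text{whenever } x_1\le y_1,\ x_2\ge y_2 .$$

For positive functions, this says that $\tilde F/F$ increases in the first variable and decreases in the second. Finally, put $\theta(F)=E[e^{-T_2}-e^{-T_1}]$.

### 2.2. The Representation

**Theorem 2.1** *Let $d=2$ and $\mathcal S(\lambda)\neq\emptyset$. There are a set $\Xi\subset(-1,1)$, closed in its convex hull, and a continuous family $(F_\xi)_{\xi\in\Xi}$ in $\mathcal S(\lambda)$ with $\theta(F_\xi)=\xi$, such that:*

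*(a) the map $\pi\mapsto\int F_\xi\,\pi(d\xi)$ is a bijection from the probability measures on $\Xi$ onto $\mathcal S(\lambda)$;*

*(b) $F_\xi\preceq F_\eta$ whenever $\xi\le\eta$;*

*(c) for each $\xi\in\Xi$ there are points $z_n>0$, with largest coordinate $n$, such that $\theta(F^{z_n})\to\xi$, and for every such sequence*

$$F_\xi(x)=\lim_{n\to\infty}F^{z_n}(x). \tag{2.2}$$

We call the $F_\xi$ the *pure* laws. Formula (2.2) takes the place of $F=\exp(-\int\lambda)$. For $\lambda=1$, the pure laws are $\exp(-ax_1-x_2/a)$, $a>0$, with $\xi=(1-a)/(1+a)$.

### 2.3. The Case of Positive Dependence

A survival function is TP$_2$ if $F(x)F(y)\le F(x\vee y)F(x\wedge y)$. Independent lifetimes and shared frailty models have this property.

**Theorem 2.2** *Let $d=2$. Every everywhere positive TP$_2$ member of $\mathcal S(\lambda)$ is pure. Among such laws, therefore, $\lambda$ and the single number $\theta(F)$ determine $F$. In particular, at most one of them has identically distributed coordinates.*

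## 3. CLASSIFICATION IN ARBITRARY DIMENSION

Call $\lambda$ *slab-integrable* if it is integrable on every slab $\{x\in\mathbb R_+^d:x_k\le a\}$, for $1\le k\le d$ and $a<\infty$.

**Theorem 3.1** *If $\lambda$ is slab-integrable, then $\mathcal S(\lambda)\ne\emptyset$ if and only if $\int\lambda=\infty$. Up to affine homeomorphism, the nonempty sets $\mathcal S(\lambda)$ so obtained are exactly:*

*(a) for $d=2$, the sets of all probability measures on a nonempty compact subset of $\mathbb R$;*

*(b) for each $d\ge3$, all nonempty metrizable Choquet simplices.*

*Each of them is obtained with an infinitely differentiable $\lambda\ge0$.*

Thus a bivariate rate can have exactly seven pure laws, or a Cantor set of them. For a trivariate rate the extreme laws can form an infinite-dimensional cube. They can also be dense in a set $\mathcal S(\lambda)$ that has more than one element.

**Corollary 3.1** *Let $d=2$, and let $\lambda$ be slab-integrable with $\int\lambda=\infty$. Then*

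$$F_{\min\Xi}(x)=\lim_{z_1\to\infty}\lim_{z_2\to\infty}\frac{R(x,z)}{R(0,z)},\qquad F_{\max\Xi}(x)=\lim_{z_2\to\infty}\lim_{z_1\to\infty}\frac{R(x,z)}{R(0,z)} .$$

*The margins of every law in $\mathcal S(\lambda)$ lie between those of these two laws. The rate determines the law if and only if the two iterated limits agree.*

**Remark 3.1** For $r<d$, the function $\lambda(\cdot,t)$ is the full hazard rate of $(T_1,\dots,T_r)$ given that the other lifetimes exceed $t$. The results above apply to each of these conditional laws, with $r$ in place of $d$.

## 4. BOUNDS ON BANDWIDTH SELECTION

### 4.1. Introduction and Summary

Now let $1\le r\le d$. Let $C$ be a censoring vector independent of $T$, and put $G(x)=P(C\ge x)$ and $H=FG$. We observe $n$ independent copies of $X=T\wedge C$ and of the indicators $1\{T_k\le C_k\}$. Write $X_i=(S_i,U_i)\in\mathbb R^r\times\mathbb R^{d-r}$, and let $\delta_i$ indicate that the first $r$ coordinates are uncensored.

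With $\varepsilon_s$ the Dirac mass at $s$, the kernel estimator (Fermanian, 1997) is

$$\hat\lambda_h=K_h*\hat\Lambda,\qquad \hat\Lambda(ds,t)=\sum_{i=1}^n\frac{\delta_i1\{U_i\ge t\}}{\#\{j:X_j\ge(S_i,t)\}}\,\varepsilon_{S_i}(ds),$$

where $K_h=h^{-r}K(\cdot/h)$ and $0/0=0$. Convolutions and the Laplacian $\Delta$ act on $s$ only. Put $\mathrm{ISE}(h)=\int(\hat\lambda_h-\lambda)^2w$ and $\mathrm{MISE}(h)=E[\mathrm{ISE}(h)]$.

All bandwidths lie in $I_n=[n^{-1},n^{-\gamma}]$, with $0<\gamma<1/(4+r)$. Let $\hat h_F$ and $h_F$ be the smallest minimizers of the ISE and of the MISE. Assume:

i. $K$ is an even, compactly supported $C^3$ probability density with covariance matrix $\kappa\,\mathrm{Id}$.

ii. $w\ge0$ is $C^2$, with support in the interior of a box $W=[0,\tau]$.

For $\nu>0$ and $M>0$, let $\mathcal G_\nu$ be the class of pairs $(F,G)$ such that

$$\sup_t\|\lambda(\cdot,t)\|_{C^{2+\nu}}\le M,\qquad H(\tau)\ge\frac1M,\qquad\int(\Delta\lambda)^2w\ge\frac1M,\qquad\int\lambda w\ge\frac1M .$$

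The Hölder norm is taken on $W$ and uses the derivatives of order strictly less than $2+\nu$. The censoring law may have atoms or singular parts. For the lower bounds, assume:

iii. Some pair $(F_0,G_0)$ satisfies these four inequalities strictly, with $F_0$ infinitely differentiable and $f_0>0$ on $W$.

We say that a loss $\ell_n$ has *minimax rate* $n^{-\rho}$ if it is $O_P(n^{-\rho})$ uniformly on $\mathcal G_\nu$ for some selector $\hat h$, while

$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\ \inf_{\hat h}\sup_{F:(F,G_0)\in\mathcal G_\nu}P(\ell_n>\epsilon n^{-\rho})=1. \tag{4.1}$$

In (4.1) the selector is allowed to know the censoring law.

### 4.2. Bounds in the Case of the ISE

For a function $q(s,u,t)$, write

$$\hat\Lambda^{[2]}(q)=\int\!\!\iint_{s\ne u}q(s,u,t)\,\hat\Lambda(ds,t)\hat\Lambda(du,t)\,dt .$$

The cross-validation bandwidth $\hat h_0$ minimizes $\mathrm{CV}(h)=\int\hat\lambda_h^2w-2\hat\Lambda^{[2]}(l_h)$, where $l_h(s,u,t)=w(s,t)K_h(s-u)$. Put $\rho_0=r/(8+2r)$.

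**Theorem 4.1** *Under i–iii and for every $\nu>0$, the losses $|\hat h/\hat h_F-1|$ and $\mathrm{ISE}(\hat h)/\mathrm{ISE}(\hat h_F)-1$ have minimax rates $n^{-\rho_0}$ and $n^{-2\rho_0}$. Cross-validation attains both.*

### 4.3. Bounds in the Case of the MISE

**Theorem 4.2** *Under i–iii, the losses $|\hat h/h_F-1|$ and $\mathrm{MISE}(\hat h)/\mathrm{MISE}(h_F)-1$ have minimax rates $n^{-\rho}$ and $n^{-2\rho}$, where*

$$\rho=\begin{cases}r/(8+2r),&0<\nu\le r/4,\\ 4\nu/(4\nu+8+r),&r/4\le\nu\le2+r/4,\\ 1/2,&\nu\ge2+r/4.\end{cases}$$

*They are attained by cross-validation if $\nu\le r/4$, and otherwise by the selector of Section 5.5, which uses $\nu$ but neither $M$ nor $G$.*

**Remark 4.1** The exponents do not depend on $d$. For $r=1$ they are those of the density lower bounds of Hall and Marron (1991). The two theorems establish, in minimax form, the ISE rate and the root-$n$ bound conjectured in Section 4 of Fermanian (2001). The upper bounds answer the question in his Remark 3.1 on the classes $\mathcal G_\nu$.

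**Remark 4.2** We have $\rho>\nu/(4+r)$ whenever $0<\nu<2+r/2$. The conjectured lower bound $n^{-\nu/(4+r)}$ therefore fails on $\mathcal G_\nu$ in this range. For $d=1$, this contradicts Theorem 3.1 of Fermanian (2001) as applied to the non-degenerate subclasses used in its proof. The total variation estimate (5.57) of that paper concerns one observation, whereas the argument needs it for the whole sample.

## 5. PROOFS

### 5.1. Preliminary Lemmas

We use the following facts (Phelps, 2001). A compact convex metrizable set of probability measures is a Choquet simplex if the cone it generates is a lattice in its own order. Each of its points is then the barycentre of exactly one probability measure on the extreme points. An extreme point is the barycentre of no probability measure on the set other than its Dirac mass.

For a measure $\mu$ on the compact space $[0,\infty]^d$, put $F_\mu(x)=\mu\{y:y>x\}$. Let $\mathcal S^*$ consist of the probability measures whose restriction to $\mathbb R_+^d$ has density $\lambda F_\mu$.

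**Lemma 5.1** *(a) Let $\mu_n\in\mathcal S(\lambda)$, or let $\mu_n=F^{z_n}$ with $\max_kz_{n,k}\to\infty$. Every weak limit point lies in $\mathcal S^*$. It lies in $\mathcal S(\lambda)$ if $\lambda$ is slab-integrable, $\int\lambda=\infty$ and, in the second case, $\min_kz_{n,k}\to\infty$.*

*(b) $\mathcal S^*$ is a metrizable Choquet simplex with $\mathcal S(\lambda)$ as a face. Every member of $\mathcal S(\lambda)$ is a unique mixture of extreme members of $\mathcal S(\lambda)$.*

**Lemma 5.2** *Let $d=2$. If $z_1\le\tilde z_1$ and $z_2\ge\tilde z_2$, then $F^z\preceq F^{\tilde z}$.*

**Lemma 5.3** *Let $d=2$ and $\Sigma_n=\{z>0:\max(z_1,z_2)=n\}$. If $F$ is extreme in $\mathcal S(\lambda)$, there are $z_n\in\Sigma_n$, $n=1,2,\dots$, with $F^{z_n}\to F$.*

*Proof of Lemma 5.1.* If $\mu_n\to\mu$, then $F_{\mu_n}\to F_\mu$ almost everywhere. Testing against continuous functions with compact support in $\mathbb R_+^d$ gives $\mu\in\mathcal S^*$. The same argument shows that $\mathcal S^*$ is compact.

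Under the additional assumptions, the open set $\{x_k<a,\ \max_jx_j>b\}$ has $\mu$-measure at most the integral of $\lambda$ over it. This tends to zero as $b\to\infty$. Outside $\mathbb R_+^d$, then, $\mu$ can only charge $(\infty,\dots,\infty)$. A mass $c$ there gives $F_\mu\ge c$ and $1\ge c\int\lambda$, so $c=0$.

The cone generated by $\mathcal S^*$ consists of the finite fixed points of the monotone linear map that replaces the restriction of $\mu$ to $\mathbb R_+^d$ by $\lambda F_\mu\,dx$. Its own order is therefore the order of measures. Starting from the minimum of two fixed points, the iterates decrease to a fixed point, which dominates every fixed point below both. So the cone is a lattice. Finally, a mixture is carried by $\mathbb R_+^d$ only if almost all its components are. ∎

*Proof of Lemma 5.2.* By approximation in $L^1$, assume that $\lambda$ is continuous. The defining inequality is trivial unless $x$ and $y$ both lie in $[0,z_1]\times[0,\tilde z_2]$. On this rectangle put

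$$a=-\partial_1\log R(\cdot,z)\ge0,\qquad b=-\partial_2\log R(\cdot,z)\ge0,$$

and define $\tilde a,\tilde b$ from $\tilde z$. We must show that $\alpha=a-\tilde a$ and $\beta=\tilde b-b$ are nonnegative.

Since $\partial_1\partial_2R=\lambda R$, we have $\partial_2a=\partial_1b=ab-\lambda$. Hence

$$\partial_2\alpha=b\alpha-\tilde a\beta,\qquad\partial_1\beta=\tilde a\beta-b\alpha .$$

On the top side $\tilde a=0$, so $\alpha\ge0$. On the right side $b=0$, so $\beta\ge0$. Solve the first equation downwards and the second leftwards, using integrating factors. This gives a Volterra system for $(\alpha,\beta)$ with nonnegative data and bounded nonnegative kernels. Its unique solution is the sum of its Picard series, which is nonnegative. ∎

*Proof of Lemma 5.3.* Let $\sigma_n$ be the restriction to $\Sigma_n$ of the law of $T\wedge(n,n)$. On $[0,n)^2$,

$$F(x)=\sigma_n\{z:z>x\}+\int_{x<y<(n,n)}\lambda F .$$

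The unique bounded solution of this Volterra equation is $\int F^z(x)\,\pi_n(dz)$, where $\pi_n(dz)=R(0,z)\sigma_n(dz)$. Taking $x=0$ shows that $\pi_n$ is a probability measure.

By Lemma 5.1, every limit point of the laws of $F^z$ under $\pi_n$ is carried by $\mathcal S^*$. Its barycentre is the extreme point $F$, so it is the Dirac mass at $F$. Thus $F^z\to F$ in $\pi_n$-probability, and $z_n$ can be chosen. ∎

### 5.2. Proofs of the Main Theorems: the Bivariate Case

*Proof of Theorem 2.1.* If $F\preceq\tilde F$, then $F(u,0)\le\tilde F(u,0)$ and $F(0,u)\ge\tilde F(0,u)$. Consequently,

$$\theta(\tilde F)-\theta(F)=\int_0^\infty e^{-u}\big\{|\tilde F-F|(u,0)+|\tilde F-F|(0,u)\big\}\,du. \tag{5.1}$$

Also, two members of $\mathcal S(\lambda)$ with the same margins coincide, because both solve the Volterra equation $F(x)=F(x_1,0)+F(0,x_2)-1+\int_{[0,x]}\lambda F$.

Take two extreme laws and their sequences from Lemma 5.3. By Lemma 5.2, the two approximants are comparable for each $n$, and one of the two orders occurs infinitely often. The limits are absolutely continuous, so convergence is pointwise and they are comparable too. By (5.1), $\theta$ is injective and order-preserving on the extreme laws. Let $\Xi$ be its range, and index these laws by it. This proves (b).

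Next, let $\xi_n\in\Xi$ tend to a point $\xi$ of the convex hull of $\Xi$. We show that $\xi\in\Xi$ and $F_{\xi_n}\to F_\xi$. By passing to subsequences and exchanging the coordinates, we may assume that $\xi_n$ increases. Choose $\eta\in\Xi$ with $\eta\ge\xi$. The margins of $F_{\xi_n}$ lie between those of $F_{\xi_1}$ and $F_\eta$, so the sequence is tight. Any limit point $F$ belongs to $\mathcal S(\lambda)$, has $\theta(F)=\xi$, and satisfies $F_{\xi_n}\preceq F$ for all $n$.

Fix $n$. Let $F_-$ be the part of the mixture representing $F$ that comes from extreme laws with $\theta<\xi_n$. By linearity, $F_-\preceq F_{\xi_n}$. For any $y$, with $x=(0,y_2)$, we get

$$F_-(y)F_{\xi_n}(x)\le F_-(x)F_{\xi_n}(y),\qquad F_-(y)\le F_-(x)\le F(x)\le F_{\xi_n}(x).$$

Whether or not $F_{\xi_n}(x)$ vanishes, this gives $F_-(y)\le F_{\xi_n}(y)$. Both $F_-$ and $F_{\xi_n}-F_-$ are then nonnegative solutions of the integral equation in (2.1). By extremality, $F_-$ is a multiple of $F_{\xi_n}$, and comparing the values of $\theta$ forces $F_-=0$.

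Hence almost every component of $F$ has $\theta\ge\xi$. The mean of these values is $\xi$, so $F$ is the extreme law with $\theta=\xi$. This proves closedness and continuity, and (a) follows from Lemma 5.1(b).

In (c), a sequence $\tilde z_n$ with $F^{\tilde z_n}\to F_\xi$ exists by Lemma 5.3. If $z_n\in\Sigma_n$ and $\theta(F^{z_n})\to\xi$, apply (5.1) to the comparable pair $F^{z_n},F^{\tilde z_n}$. The margins of $F^{z_n}$ then converge to those of $F_\xi$. Every limit point is a member of $\mathcal S(\lambda)$ with these margins, so it equals $F_\xi$. ∎

*Proof of Theorem 2.2.* Suppose that the mixing law of $F$ is not a Dirac mass. Splitting it at a threshold gives $F=F_-+F_+$, where $F_-\preceq F_+$ and the two parts are not proportional. The function $u=F_+/F$ takes values in $[0,1]$, increases in $x_1$ and decreases in $x_2$. Moreover,

$$u(x)F(x)=\int_{y>x}uf. \tag{5.2}$$

We show that $u$ is constant, which is a contradiction.

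Let $Q_k$ be the Markov kernel that replaces $x_k$ by a draw from the law of $T_k$ given $T>x$. Put $g(s,t)=\int_t^\infty f(s,v)\,dv$. The TP$_2$ property implies that, for almost every $s$, the ratio $g(s,t)/F(s,t)$ decreases in $t$. So the law of $T_2$ given $T_1=s$ and $T_2>x_2$ is stochastically smaller than the draw made by $Q_2$ at $(s,x_2)$. Therefore

$$\int_{x_2}^\infty u(s,t)f(s,t)\,dt\ge g(s,x_2)\,Q_2u(s,x_2).$$

Integrating over $s>x_1$ gives $u\ge Q_1Q_2u$. Symmetrically, $u\le Q_2Q_1u$.

Start a chain at $Y_0=x$ and move it alternately with $Q_1$ and $Q_2$. Then $u(Y_{2n})$ is a bounded supermartingale and $u(Y_{2n+1})$ is a bounded submartingale. By (5.2),

$$|u(Y_{n+1})-u(Y_n)|\le1-F(Y_{n+1})/F(Y_n).$$

These ratios are independent and uniform on $(0,1)$. The lower limit of the left side is thus zero, and the two sequences have the same limit $u_\infty$. Hence

$$u(x)\ge Eu_\infty\ge Q_1u(x)\ge u(x),$$

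the last step by monotonicity. So $u(x)F(x)=\int_{x_1}^\infty u(s,x_2)g(s,x_2)\,ds$ for all $x$. Since $u$ is absolutely continuous in $x_1$, differentiation shows that it is constant in $x_1$. By symmetry it is constant in $x_2$. ∎

### 5.3. Proof of the Main Theorem: Arbitrary Dimension

If $\int\lambda<\infty$, iterating (2.1) gives $1\le(\int\lambda)^k/k!$ for all $k$, which is impossible. If $\lambda$ is slab-integrable with infinite integral, Lemma 5.1 shows that $\mathcal S(\lambda)$ is nonempty and compact. As a closed face of a simplex, it is a simplex.

For $d=2$, the function $\theta$ then attains its extrema at extreme points. So $\Xi$ is compact, and the continuous bijection of Theorem 2.1(a) is a homeomorphism. It remains to realize the sets listed in Theorem 3.1.

**Lemma 5.4** *Let $\mathcal V_1,\mathcal V_2,\dots$ be disjoint, finite, nonempty subsets of $(0,\infty)^d$ such that:*

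- *every slab contains finitely many of their points, and no two points agree in any coordinate;*
- *if $x\in\mathcal V_n$, $y\in\mathcal V_k$ and $x<y$, then $n<k$;*
- *every point of $\mathcal V_{n+1}$ lies above a point of $\mathcal V_n$, and at most one lies above several.*

*For $y\in\mathcal V_{n+1}$, let $A_n(y,\cdot)$ be any probability on $\{x\in\mathcal V_n:x<y\}$. Then, for some smooth slab-integrable $\lambda$, the set $\mathcal S(\lambda)$ is affinely homeomorphic to the set of sequences of probability vectors $p_n$ on $\mathcal V_n$ with $p_n=p_{n+1}A_n$.*

*Proof.* Add $\mathcal V_0=\{0\}$. Give each point a weight $\omega>0$, with $\omega(0)=1$, and put

$$\Omega(y)=\sum_{x<y}\omega(x),\qquad b(y,x)=1\{x<y\}\,\omega(x)/\Omega(y).$$

Choose $\omega$ on $\mathcal V_n$ inductively, as a large multiple of a positive vector. If some $y\in\mathcal V_{n+1}$ lies above several points of $\mathcal V_n$, take this vector close to $A_n(y,\cdot)$. In the $\ell^1$ norm, we can then arrange that

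$$\|b(y,\cdot)-A_n(y,\cdot)\|\le2^{-n}\qquad(y\in\mathcal V_{n+1},\ n\ge1). \tag{5.3}$$

Surround each point $y\neq0$ by a small cube $J_y$, so that the cubes have disjoint projections on every axis. Let $\lambda$ vanish outside the cubes. Inside $J_y$, let it be a smooth bump, scaled so that $R$ between the lower and upper corners equals $1+\omega(y)/\Omega(y)$.

For $F\in\mathcal S(\lambda)$, let $g(y)$ be the mass of the cubes above $J_y$, and let $g(0)=1$. On $J_y$, equation (2.1) gives $F=g(y)R(\cdot,\text{upper corner})$. So $J_y$ has mass $g(y)\omega(y)/\Omega(y)$, and $q=\omega g$ satisfies

$$q(x)=\sum_yq(y)b(y,x),\qquad q(0)=1. \tag{5.4}$$

Conversely, each nonnegative solution of (5.4) defines a member of $\mathcal S(\lambda)$ by the same formulas. The map $F\mapsto q$ is affine and continuous.

Let $q_n$ be the restriction of $q$ to $\mathcal V_n$. For $x\in\mathcal V_{\le n}$, put $e_n(x)=\sum_{y\in\mathcal V_{>n}}q(y)b(y,x)$. Summing (5.4) over $\mathcal V_{\le n}$ shows that $e_n$ is a probability vector. It equals $q_n$ on $\mathcal V_n$. Also $e_n=e_{n+1}B_n$, where the stochastic matrix $B_n$ acts as $b$ on $\mathcal V_{n+1}$ and as the identity on $\mathcal V_{\le n}$. From (5.3),

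$$\|e_n-q_n\|\le2^{1-n},\qquad\|q_n-q_{n+1}A_n\|\le2^{1-n}.$$

Hence $p_n=\lim_Nq_NA_{N-1}\cdots A_n$ exists, uniformly in $q$. These limits are compatible probability vectors, and $\|p_n-e_n\|\to0$. The map $q\mapsto p$ is affine and continuous. It is injective because

$$e_n=\lim_Np_NB_{N-1}\cdots B_n. \tag{5.5}$$

For surjectivity, start from any compatible $p$. By (5.3), the limit (5.5) exists, with $e_n=e_{n+1}B_n$ and $\|e_n-p_n\|\le2^{1-n}$. Put $q=e_n$ on $\mathcal V_n$. For $x\in\mathcal V_n$ and $N>n$,

$$q(x)=e_N(x)+\sum_{y\in\mathcal V_{\le N}}q(y)b(y,x),$$

and $e_N(x)\to0$. So $q$ solves (5.4) and is mapped to $p$. Since $\mathcal S(\lambda)$ is compact, the bijection is a homeomorphism. ∎

*End of the proof of Theorem 3.1.* We take for $\mathcal V_n$ the positions at time $n$ of finitely many particles. At each step, every particle makes its prescribed move, if any, plus a generic positive displacement in all coordinates. These displacements are small enough to preserve the strict inequalities in use. At some steps one particle is born.

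Call a step *admissible* if the new position of each existing particle lies above no old position except its own. If all steps are admissible, the second condition of Lemma 5.4 holds. Indeed, if a position at time $n$ were below that of another particle at a time $k\le n$, it would also be below that particle at time $n+1$. A step with one prescribed move is admissible when the positions are pairwise incomparable before and after it.

Particles $x^1,\dots,x^m$ are in *standard position* if their first coordinates increase and their second coordinates decrease with the label. They can then be shifted arbitrarily far. Add a constant to the first coordinates, one particle per step, in the order $m,\dots,1$. Do the same for the second coordinates in the order $1,\dots,m$, and then for the other coordinates. We insert a shift after each birth, and continue with shifts if the births stop. This makes every slab contain finitely many points.

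*Case $d=2$.* Create a particle at $x^i\vee x^{i+1}+(\epsilon,\epsilon)$, and at the same step add $2\epsilon$ to $x^i_2$ and to $x^{i+1}_1$. For small $\epsilon$ this is admissible, and the new particle lies above exactly the old positions $x^i$ and $x^{i+1}$. The result is in standard position, with the new particle between those two.

Given a compact set $\Xi\subset\mathbb R$, list a dense subset beginning with its minimum and maximum. Start with one particle for each of these one or two points. Insert each further point between its two current neighbours, taking for $A_n$ its barycentric weights. A compatible sequence $(p_n)$ is then a positive normalized functional on the piecewise linear functions with knots in the list. These functions are dense in $C(\Xi)$. So the compatible sequences are the probability measures on $\Xi$.

*Case $d\ge3$.* Create a particle at $y=x^1\vee\dots\vee x^m+(1,\dots,1)$, and at the same step raise the third coordinates of all the old particles beyond $y_3$. This is admissible because their first two coordinates hardly move. The new particle lies above all the old positions, and the new positions are pairwise incomparable. Now add a large constant to the second coordinates of particles $1,\dots,m$, one per step. This restores standard position, with $y$ last.

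We can therefore add, repeatedly, a vertex that is mapped to an arbitrary convex combination of the existing ones. Lazar and Lindenstrauss (1971) proved that every infinite-dimensional metrizable Choquet simplex is an inverse limit of simplices with $1,2,3,\dots$ vertices under surjective affine maps. After relabelling, each such map fixes all vertices but the last, so it has the form just realized. Finite-dimensional simplices are obtained by stopping the births. ∎

*Proof of Corollary 3.1.* By slab-integrability, $F^z$ has a limit $F^{(s,\infty)}$ as $z_2\to\infty$ with $z_1=s$. Lemmas 5.1(a) and 5.2 apply to these limits as well.

If $z_n\in\Sigma_n$ and $F^{z_n}\to F_\xi$, the atom $1/R(0,z_n)$ tends to zero. This forces both coordinates of $z_n$ to infinity. Hence $F^{(s,\infty)}\preceq F_\xi$ for all $s$ and $\xi$. Every limit point as $s\to\infty$ is therefore a member of $\mathcal S(\lambda)$ with $\theta\le\min\Xi$, so it is $F_{\min\Xi}$. The other limit is symmetric, and the remaining claims follow from Theorem 2.1. ∎

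### 5.4. Preliminary Lemmas on the Error Criteria

From now on, bounds are uniform on $\mathcal G_\nu$, and a prime denotes differentiation with respect to $\log h$. Put $h_n=n^{-1/(4+r)}$. We take $n$ large enough that all convolutions involve only points of $W$.

Let $Z(ds,t)=\hat\Lambda(ds,t)-\lambda(s,t)\,ds$ on $W$. Put $Z(\phi)=\iint\phi\,Z(ds,t)\,dt$, and define $Z^{[2]}$ in the same way as $\hat\Lambda^{[2]}$. With $D_h\phi=K_h*\phi-\phi$, set

$$\beta(h)=\int(D_h\lambda)^2w,\qquad v(h)=\frac1n\int(K_h^2*w)\frac\lambda H,\qquad k_h(s,u,t)=\int K_h(a-s)K_h(a-u)w(a,t)\,da .$$

Let $\hat v(h)=\int\hat\lambda_h^2w-\hat\Lambda^{[2]}(k_h)$ be the diagonal part of $\int\hat\lambda_h^2w$.

The first three derivatives of $K_h$ are rescalings of bounded even kernels with integral zero. Taylor's formula gives, uniformly on $I_n$,

$$\beta(h)\sim Bh^4,\quad v(h)\sim\frac V{nh^r},\qquad B=\frac{\kappa^2}4\int(\Delta\lambda)^2w,\quad V=\int K^2\int\frac{\lambda w}H, \tag{5.6}$$

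together with the corresponding relations for two derivatives. Both $B$ and $V$ are bounded away from $0$ and $\infty$.

**Lemma 5.5** *For every $k$ there is a constant $C_k$ such that*

$$\{EZ(\phi)^2\}^{1/2}\le C_k\big(n^{-1/2}\|\phi\|_2+n^{-k}\|\phi\|_\infty\big),\qquad\{EZ^{[2]}(q)^2\}^{1/2}\le C_k\big(n^{-1}\|q\|_2+n^{-k}\|q\|_\infty\big).$$

**Lemma 5.6** *Let $\mathcal C$ be the ISE, the MISE, or CV minus a suitable term free of $h$. Then $\mathcal C-\beta-v$ and its first two derivatives are $o_P(h^4+n^{-1}h^{-r})$, uniformly on $I_n$. For each fixed $A>1$, uniformly on $[h_n/A,Ah_n]$,*

$$(\mathcal C-\beta-v)'=O_P(h_n^4n^{-\rho_0}),\qquad(\mathrm{MISE}-\beta-v)'=O(h_n^4n^{-1/2}). \tag{5.7}$$

*Proof of Lemma 5.5.* By Minkowski's inequality we may fix $t$. Let $\hat H$ be the empirical version of $H$ and $e=1-\hat H/H$. Put $\hat N(ds)=\hat H\hat\Lambda(ds,t)$. This is an empirical measure with mean $N(ds)=\lambda H\,ds$. For every $p$,

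$$Z=\sum_{j=0}^{p-1}\frac{e^j}H(\hat N-N)+\sum_{j=1}^{p-1}\frac{e^j}HN+\frac{e^p}{\hat H}\hat N .$$

The last measure has total variation at most $n\sup|e|^p$, and the others have bounded total variation. By Kiefer (1961), $P(\sqrt n\sup|\hat H-H|>y)\le C\exp(-y^2)$, with $C$ depending only on $d$. For large $p$, the contributions of the last measure are therefore covered by the terms in $n^{-k}$.

Each remaining contribution to $Z^{[2]}(q)$ has the form $\int\Phi\,d(P_n-P)^{\otimes m}$ with $m\ge2$, where $P_n$ is the empirical law of the observations $O_i$. Each occurrence of $e$ contributes a bounded factor to $\Phi$. The diagonal $s=u$ is excluded and $N$ has a bounded density. Hence

$$E\Phi(O_{i_1},\dots,O_{i_m})^2\le C\|q\|_2^2$$

for all indices, distinct or not. By Jensen's inequality, such a bound persists after centring $\Phi$ in each argument.

Expand the second moment of the integral. A term vanishes unless every index appears at least twice, which leaves $O(n^m)$ terms with the factor $n^{-2m}$. The result is $O(n^{-m}\|q\|_2^2)$. The same argument with $m\ge1$ treats $Z(\phi)$. ∎

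*Proof of Lemma 5.6.* Expanding the squares gives

$$\mathrm{ISE}=\beta+\hat v+2Z\big(K_h*(wD_h\lambda)\big)+Z^{[2]}(k_h), \tag{5.8}$$

$$\mathrm{CV}=\mathrm{ISE}-2Z(wD_h\lambda)-2Z^{[2]}(l_h)-2Z(w\lambda)-\int\lambda^2w .$$

We have $\hat v=n^{-1}\iint(K_h^2*w)\hat H^{-1}\hat\Lambda(ds,t)\,dt$. Lemma 5.5 and Kiefer's inequality show that $\hat v-v$ has root mean square $O(n^{-3/2}h^{-r})$. Also $D_h\lambda=O(h^2)$ and $\|k_h\|_2+\|l_h\|_2=O(h^{-r/2})$.

For the ISE and CV, it follows that $\mathcal C-\beta-v$ and its first three derivatives have root mean square

$$O\big(n^{-1/2}h^2+n^{-1}h^{-r/2}+n^{-3/2}h^{-r}\big)=O\big((h^{r/2}+n^{-1/2})(h^4+n^{-1}h^{-r})\big).$$

On an interval of length one in $\log h$,

$$\sup|\phi|\le\int(|\phi|+|\phi'|). \tag{5.9}$$

There are $O(\log n)$ such intervals to consider, and $h_n^{r/2}=n^{-\rho_0}$. This proves the claims for these two criteria.

For the MISE, fix $t$ and omit it from the notation. If $Y$ is binomial with parameters $n-1$ and $H(s)$, the mean density of $\hat\Lambda$ is

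$$n\lambda H\,E(1+Y)^{-1}=\lambda\{1-(1-H)^n\}.$$

That of its squared atoms is $n\lambda H\,E(1+Y)^{-2}=\lambda/(nH)+O(n^{-2})$.

Off the diagonal, condition on two observed failures at $s$ and $u$. Write the two denominators as $nH(s)(1+e_s)$ and $nH(u)(1+e_u)$. Then, up to $O(n^{-2})$,

$$E(e_s^2-e_s)=\frac1n-\frac{1\{u\ge s\}}{nH(s)},\qquad E\,e_se_u=\frac{H(s\vee u)}{nH(s)H(u)}-\frac1n .$$

The second moment density is $(1-1/n)\lambda(s)\lambda(u)E\{(1+e_s)(1+e_u)\}^{-1}$. The denominators are at least one and have binomial tails, so a second-order expansion is valid. It gives $\lambda(s)\lambda(u)+\Gamma(s,u)/n+O(n^{-3/2})$, where

$$\Gamma(s,u)=\lambda(s)\lambda(u)\frac{H(s\vee u)}{H(s)H(u)}\,1\{s,u\text{ are incomparable}\}.$$

Taking expectations in (5.8), we obtain

$$\mathrm{MISE}=\beta+v+\frac{c(h)}n+O(n^{-3/2}+n^{-2}h^{-r}),\qquad c(h)=\int k_h\Gamma . \tag{5.10}$$

The same remainder bound holds for two derivatives, and $c,c',c''$ are bounded.

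It remains to improve the bound on $c'$. If $r=1$, then $c=0$. Otherwise, let $K$ be supported in $[-a,a]^r$. For $u_1,u_2$ in that cube,

$$\Gamma(s-hu_1,s-hu_2)=\frac{\lambda^2}H(s)\,1\{u_1,u_2\text{ incomparable}\}+O\big(h+H(s-ah\mathbf 1)-H(s+ah\mathbf 1)\big).$$

The first term contributes nothing to $c'$, because the integral of $K_h\otimes K_h$ over incomparable pairs does not depend on $h$. The remainder integrates to $O(h)$ against the Lipschitz function $w$. So $c'/n=O(h_n^4h_n^{r+1})$ for $h\asymp h_n$. Since $h_n^{r+1}\le n^{-1/2}$ for $r\ge2$, (5.7) follows. ∎

### 5.5. Proof of the Upper Bounds

By (5.6) and Lemma 5.6, the minimizer $h_{\mathcal C}$ of each criterion is $h_*(1+o_P(1))$, where $h_*^{4+r}=rV/(4nB)$. With probability tending to one, $\mathcal C''\asymp h_n^4$ on $[h_n/A,Ah_n]$. For large $A$, on this interval,

$$|\log(h/h_{\mathcal C})|\asymp h_n^{-4}|\mathcal C'(h)|. \tag{5.11}$$

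For the ISE and the MISE, $\mathcal C(h)/\mathcal C(h_{\mathcal C})-1$ is of the exact order of $\log^2(h/h_{\mathcal C})$ there, and is bounded away from zero elsewhere. It therefore suffices, for both upper and lower bounds, to consider the error in $\log h$.

By (5.7) and (5.11), $\hat h_0$, $\hat h_F$ and $h_F$ have relative distances $O_P(n^{-\rho_0})$. This gives the upper bound of Theorem 4.1, and that of Theorem 4.2 for $\nu\le r/4$.

For $\nu>r/4$ we use a bias-corrected form of smoothed cross-validation (Hall, Marron and Park, 1992). Replacing $\nu$ by $\min(\nu,2+r/4)$ only changes $M$, so assume $\nu\le2+r/4$. Put $g=n^{-2/(4\nu+8+r)}\ge h_n$.

Take a smooth, even, compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil\nu\rceil$ vanish. Let $L$ denote convolution with this kernel at scale $g$. Put $A_h\phi=D_h(wD_h\phi)$, and let $q_h(s,u,t)$ be the integral kernel of the symmetric operator

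$$A_hL+LA_h-LA_hL .$$

The selector $\hat h$ minimizes $\hat\Lambda^{[2]}(q_h)+\hat v(h)$ over $I_n\cap[\hat h_0/2,2\hat h_0]$.

We have the exact decomposition

$$\hat\Lambda^{[2]}(q_h)=\beta(h)-\int\{D_h(\lambda-L\lambda)\}^2w+2Z(q_h\lambda)+Z^{[2]}(q_h),$$

where $q_h\lambda=A_hL\lambda+LA_h(\lambda-L\lambda)$. For $h\asymp h_n$, the following bounds hold, also for two derivatives in $\log h$:

- $D_h(\lambda-L\lambda)=O(h^2g^\nu)$.
- $|A_h\phi|\le Ch^4\|\phi\|_{C^4}$, because $w$ is $C^2$. Thus $q_h=O(h^4g^{-4-r})$, with support in $|s-u|\le Cg$, and $\|q_h\|_2=O(h^4g^{-4-r/2})$.
- $\|L\lambda\|_{C^4}=O(1+g^{\nu-2})$, and the kernel of $LD_h$ has $L^1$ norm $O(h^2g^{-2})$. Thus $q_h\lambda=O(h^4(1+g^{\nu-2}))$.

By Lemma 5.5 and (5.9), the new criterion and its derivative differ from $\beta+v$ and its derivative by

$$h_n^4\,O_P\big(g^{2\nu}+n^{-1/2}(1+g^{\nu-2})+n^{-1}g^{-4-r/2}\big)=O_P(h_n^4n^{-\rho}),$$

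uniformly for $h\asymp h_n$. Here we used $n^{-1/2}\le g^{\nu+2}$. With probability tending to one the minimum is interior, so $\mathrm{MISE}'(\hat h)=O_P(h_n^4n^{-\rho})$ by (5.7). Now apply (5.11). ∎

### 5.6. Proof of the Lower Bounds

Keep $G=G_0$. Write $\partial=(-1)^r\partial_1\cdots\partial_r$. Let $\phi$ be smooth and supported in the interior of $W$. If $\partial_1\cdots\partial_d\phi$ is small enough, $F=F_0+\phi$ is a survival function, and its hazard rate is $\lambda_0+\zeta$, where

$$\zeta=\frac{\partial\phi-\lambda_0\phi}{F_0+\phi}. \tag{5.12}$$

We use the following reduction. Suppose that $k$ mixtures of sampling laws are within total variation distance $\delta$ of the sampling law $P_0$ of $F_0$. Let $\Theta_1,\dots,\Theta_k$ be sets, possibly depending on the data, whose mutual distances exceed $cn^{-\rho}$ with $P_0$-probability tending to one. Suppose that, under mixture $j$, the logarithm of the target lies in $\Theta_j$ with probability tending to one.

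The events $\{\operatorname{dist}(\log\hat h,\Theta_j)<cn^{-\rho}/2\}$ are disjoint outside a set of vanishing probability. One of them has $P_0$-probability at most $1/k+o(1)$. So the worst-case error probability is at least $1-1/k-\delta-o(1)$. If $k$ and $\delta$ are arbitrary, (4.1) follows.

Censoring cannot increase total variation distances, so we may bound them for uncensored samples.

*The ISE case.* There is a $\phi$ for which

$$\chi=\int\frac{w\Delta\lambda_0}{F_0}(\partial\phi-\lambda_0\phi)\ne0 .$$

Otherwise $y=w\Delta\lambda_0/F_0$ would satisfy $\partial_1\cdots\partial_ry=\lambda_0y$ in the sense of distributions. Its support lies in the interior of $W$, so $y(s,t)=\int_{[0,s]}(\lambda_0y)(u,t)\,du$. This Volterra equation forces $y=0$, contrary to iii.

Take $F_j=F_0+j\eta n^{-1/2}\phi$ for $1\le j\le k$. The chi-square divergence for one observation is $O(k^2\eta^2/n)$. The sampling laws are thus mutually contiguous with $P_0$, and within $\delta$ of it for small $\eta$.

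On the same data, the criteria satisfy

$$\mathrm{ISE}_j'-\mathrm{ISE}_i'=-2\int(\lambda_j-\lambda_i)\,(K_h'*\lambda_0+K_h'*Z)\,w ,$$

where $Z$ is centred at $\lambda_0$. Here $K_h'*\lambda_0=\kappa h^2\Delta\lambda_0+o(h^2)$. The term in $Z$ equals $-2Z(K_h'*(w(\lambda_j-\lambda_i)))$, which is $O_P(h^2/n)$ by Lemma 5.5 and (5.9). Hence, uniformly for $h\asymp h_n$,

$$\mathrm{ISE}_j'-\mathrm{ISE}_i'=-2(j-i)\eta\kappa\chi\,n^{-1/2}h^2(1+o_P(1)).$$

By contiguity, (5.11) holds under $P_0$ for each $j$. The sets $\Theta_j=\{\log\hat h_{F_j}\}$ are therefore separated by a multiple of $n^{-1/2}h_n^{-2}=n^{-\rho_0}$. This proves Theorem 4.1.

*The MISE case: reduction.* We shall find $b_n$, with $|b_n|\asymp n^{-\rho}$, such that under the $j$th prior, with probability tending to one,

$$\big|h^{-4}(\mathrm{MISE}_F'-\mathrm{MISE}_{F_0}')(h)-jb_n\big|\le|b_n|/4\qquad\text{at }h=h_F. \tag{5.13}$$

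Then $\log h_F$ belongs to

$$\Theta_j=\big\{\log h:\ h\in[h_n/A,Ah_n],\ |h^{-4}\mathrm{MISE}_{F_0}'(h)+jb_n|\le|b_n|/4\big\}.$$

On this interval, $h^{-4}\mathrm{MISE}_{F_0}'$ is Lipschitz in $\log h$ with a bounded constant. So these sets have the required separation.

*The MISE case with $\nu<2+r/4$.* We use random signs, as in Bickel and Ritov (1988) and Hall and Marron (1991), but apply them to $F$. Choose a cube $J_1\times J_2\subset\mathbb R^r\times\mathbb R^{d-r}$ on which $w>0$. Divide $J_1$ into $m^r$ equal cells with lower corners $s_i$. Put

$$\phi(s,t)=\epsilon m^{-r}\sum_i\sigma_i\,\psi(m(s-s_i))\,\psi_2(t). \tag{5.14}$$

Here $\psi$ and $\psi_2$ are fixed nonzero smooth functions, chosen so that the $i$th term is supported inside its cell times $J_2$. If $r=d$, omit $\psi_2$. Under the $j$th prior, the $\sigma_i$ are independent symmetric signs and

$$m=\big\lfloor\eta_0\min\{h_n^{-1},n^{2/(4\nu+8+r)}\}\big\rfloor,\qquad\epsilon^2=j\eta\,m^{r/2}/n .$$

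We fix $k$, then a small $\eta_0<1$, then a small $\eta$.

By (5.12), the derivatives of $\zeta$ of order $p$ in $s$ are $O(\epsilon m^p)$. Its Hölder norm is $O(\epsilon m^{2+\nu})=O(\sqrt{k\eta})$, and the density changes by $O(\epsilon)$. So the alternatives lie in $\mathcal G_\nu$.

The density is $f_0+\sum\sigma_if_i$, where the $f_i$ have disjoint supports, integrate to zero, and satisfy $a_i=\int f_i^2/f_0=O(\epsilon^2m^{-r})$. With independent copies $\tilde\sigma_i$ of the signs, the chi-square divergence of the $n$-sample mixture is

$$E\Big(1+\sum_i\sigma_i\tilde\sigma_ia_i\Big)^n-1\le\prod_i\cosh(na_i)-1\le e^{Ck^2\eta^2}-1 .$$

This is as small as we wish.

Next, $\beta_F-\beta_{F_0}=2\int\zeta A_h\lambda_0+\int(D_h\zeta)^2w$. Taylor's formula and a Riemann sum give, for $h\asymp h_n$,

$$h^{-4}\Big(\int(D_h\zeta)^2w\Big)'=\kappa^2\int(\Delta\zeta)^2w+O(\epsilon^2m^6h^2)=\epsilon^2m^4\{c_0+O(\eta_0^2)+o(1)\}.$$

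The constant $c_0$ is positive, since $\Delta\partial\psi$ cannot vanish identically for a nonzero compactly supported $\psi$. Put $b_n=c_0\eta m^{4+r/2}/n$, which is of exact order $n^{-\rho}$.

The remaining part, $h^{-4}(2\int\zeta A_h\lambda_0+v_F-v_{F_0})'$, is a sum over the cells. The $i$th term is $\sigma_i\epsilon m^{-r}y_i(h)+O(\epsilon^2m^{-r})$, where $y_i$ and $y_i'$ are bounded and nonrandom. By (5.9), the sum is uniformly $O_P(\epsilon m^{-r/2}+\epsilon^2)=o_P(b_n)$. The remainder in (5.7) is negligible because $\rho<1/2$. This proves (5.13).

*The MISE case with $\nu\ge2+r/4$.* In (5.14), take all signs positive and $m$ fixed, and let $F_\epsilon$ be the resulting one-parameter family. We have

$$B(\epsilon)=B(0)+\frac{\kappa^2}2\int\zeta\,\Delta(w\Delta\lambda_0)+\frac{\kappa^2}4\int(\Delta\zeta)^2w .$$

At $\epsilon=0$, the derivatives $\partial_\epsilon B$, $\partial_\epsilon V$ and $\partial_\epsilon^2V$ are bounded in $m$, whereas $\partial_\epsilon^2B\asymp m^4$. For a large $m$, it follows that $\partial_\epsilon\log(B/V)\ne0$ at some arbitrarily small $\epsilon_0$.

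Use $F_{\epsilon_0}$ as the new centre, and take the alternatives $\epsilon=\epsilon_0+j\eta n^{-1/2}$. As in the ISE case, their sampling laws are within $\delta$ of that of the centre for small $\eta$. At $h=h_*(1+o(1))$, the quantity $h^{-4}(\beta+v)'$ changes by

$$j\eta n^{-1/2}\Big\{4\partial_\epsilon B-\frac{r\,\partial_\epsilon V}{nh^{4+r}}+o(1)\Big\}=j\eta n^{-1/2}\{4B\,\partial_\epsilon\log(B/V)+o(1)\}.$$

The function $\Gamma$ changes uniformly by $O(n^{-1/2})$. The derivatives of the other terms of (5.10) therefore change by $o(h_n^4n^{-1/2})$. So (5.13) holds with $b_n=4\eta n^{-1/2}B\,\partial_\epsilon\log(B/V)$, and Theorem 4.2 is proved. ∎
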